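# The Optimal Exponent of Memoryless Oblivious Synchronization is 4/3

Claude

*Autonomous unpublished manuscript*

## Abstract

Chakraborty, Goldenberg and Koucký turn edit distance k into Hamming distance O(k²) by moving a pointer along each string under shared random rules. They asked whether an oblivious synchronization mechanism can do better.

We answer this for *memoryless, order-preserving* mechanisms. In such a mechanism each move depends only on the time, the shared randomness and the bits within distance w of the pointer. Its cost is the total edit distance between the pieces that the two pointers consume.

Every such mechanism has cost Ω(k²/w) on some pair of strings, so the original walk is optimal for constant w. Wider windows help only up to a point. If the window and the expected waiting time of the pointer are bounded independently of the string length, the cost is Ω(k^{4/3}) on some long enough pair. This exponent is tight. For every k we construct a mechanism with w = poly(k) whose cost, for any pair at distance at most k, is k^{4/3+o(1)} with probability 9/10.

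## 1 Introduction

For binary strings x and y, the edit distance Δ_e(x,y) is the least number of insertions, deletions and substitutions that turn x into y. The Hamming distance Δ_H(x,y) allows only substitutions. To reduce the first to the second, one must realign two strings while seeing only one of them.

Chakraborty, Goldenberg and Koucký [CGK15] do this with random functions h_t : {0,1} → {0,1}. At time t their algorithm prints the bit under a pointer and advances the pointer by h_t of that bit. Edit distance k becomes Hamming distance O(k²) with probability 2/3, whatever the length of the strings. They left open whether a better mechanism of this kind exists. We study what happens when the h_t may be correlated and may read many bits.

### 1.1 Main Results

Strings are indexed from 0 and extended by zeros in both directions.

**Definition 1.1.** A *rule of width w* is a function h : {0,1}^{2w} → {0,…,w}. On a string z it moves a pointer from p to p + h(z[p−w, p+w)). We require this map to be nondecreasing in p for every z, that is, to *preserve order*.

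A *mechanism of width w and delay B* is a random sequence h_1, h_2, … of such rules. Their joint distribution is arbitrary, subject to one condition: for every t and every window u, given h_1,…,h_t, the least j ≥ 1 with h_{t+j}(u) > 0 has expectation at most B.

On input x the pointer starts at p_0(x) = 0, and h_t moves it to p_t(x). The t-th *piece* is x^{(t)} = x[p_{t−1}(x), p_t(x)), and

$$\mathrm{cost}(x,y)=\sum_{t\ge1}\Delta_e\big(x^{(t)},y^{(t)}\big).$$

Every function with values in {0,1} preserves order. The walk of [CGK15] has width 1 and delay 2. Whenever both runs finish their inputs, its cost is at most the Hamming distance of the two outputs.

Below, c > 0 is an absolute constant. In the lower bounds the mechanism may depend on n and k.

**Theorem 1.2.** For every mechanism of width w and all n ≥ k², there are x, y ∈ {0,1}^n with Δ_e(x,y) ≤ k and Pr[cost(x,y) ≥ ck²/w] ≥ 9/10.

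One might expect a window much longer than k to give almost linear cost. It does not.

**Theorem 1.3.** For all k, w, B there is n_0 with the following property. For every n ≥ n_0 and every mechanism of width w and delay B, there are x, y ∈ {0,1}^n with Δ_e(x,y) ≤ k and Pr[cost(x,y) ≥ ck^{4/3}] ≥ 9/10.

**Theorem 1.4.** For every large integer M there is a mechanism of width poly(M) and delay 1, with independent and identically distributed rules, such that for all finite strings x, y and all 1 ≤ T ≤ M,

$$\Pr[\mathrm{cost}(x,y)\ge T]\le 2^{O(\log^{0.8}M)}\cdot\frac{\Delta_e(x,y)}{T^{3/4}}.$$

Taking M = k², every pair at distance at most k has cost k^{4/3+o(1)} with probability 9/10.

The lower bounds do not cover algorithms that carry additional state or consult the numerical value of the pointer. In the upper bound we make no claim about running time or the number of random bits.

The exponent comes from *tracks*, which are runs of equally spaced ones placed far apart in a string of zeros. Suppose two pointers are k apart and meet a track with a random period of about P. Aligning the ones costs about P and changes the gap by about P. Closing the gap by such random changes costs k²/P. The mechanism could instead synchronize on the first one of a track. However, a single edit moves that landmark by P, so the mechanism can afford to trust only one track in P. This costs P². The two costs meet at P = k^{2/3}.

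The upper bound has to use the fact that the strings are fixed before the rules are drawn. We do this by following two independent copies of the gap, and showing that it cannot stay concentrated on the few values that a string can exploit.

### 1.2 Related Works

The walk of [CGK15] is related to Saha's random deletion algorithm [Sah14]. It underlies the sketches of [BZ16, JNW21] and has a sublinear-time variant [KS20]. The quadratic bound was already observed in [CGK15] to be tight for that particular walk. Theorem 1.2 applies to all choices of rules.

Ostrovsky and Rabani [OR07] embed edit distance into ℓ_1 with distortion 2^{O(√(log n log log n))}. A recent preprint [Ope26] matches this up to the constant in the exponent. That lower bound is subpolynomial, so it cannot give Theorem 1.3. The guarantees of [OR07], of the decomposition in [BK23] and of the sketches in [KS24] all depend on n.

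The closest length-independent upper bound is due to Charikar, Geri, Kim and Kuszmaul [CGKK18]. They obtain distortion k^{o(1)} for strings that have no long substring of short period. Theorem 1.3 shows that such substrings are a polynomial obstacle for memoryless mechanisms. Theorem 1.4 holds for all strings.

Our construction uses the embedding of [OR07], its idea of comparing collections of shifted substrings, and min-hashing [Bro97]. Lemma 5.4 is in the spirit of the dichotomy between few occurrences and approximate periodicity in [CKW20]. The choice of a random scale in Section 4.3 is a standard device; see [Dru13].

### 1.3 Application of the Main Result

Encoding the pieces gives an embedding into Hamming space. The proof is in Section 6.

**Corollary 1.5.** For all n and k there is a random map f from {0,1}^n to binary strings of one length O(n + poly(k)) such that, whenever Δ_e(x,y) ≤ k, with probability at least 2/3,

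$$\Delta_e(x,y)/2\le\Delta_H(f(x),f(y))\le k^{4/3+o(1)}.$$

Given its random tables, f is computed in one pass that retains only a clock and a window of poly(k) input bits.

## 2 Preliminaries

An alignment can be cut at any position of either string, and the costs of the parts add up. When an alignment matches position i to position i+e, we say it is on *diagonal* e. Each edit changes the diagonal by at most one. For strings u, v of equal length, the dynamic programming table is monotone along diagonals [Ukk85], which gives

$$\Delta_e(u[i,j),v[i,j))\le\Delta_e(u,v).\tag{1}$$

For fixed rules, cost satisfies the triangle inequality and is at least |p_t(x) − p_t(y)| for every t. For x, y ∈ {0,1}^n, the cost incurred by the time both pointers have passed n is at least Δ_e(x,y)/2, by (1).

A word Q is *primitive* if it is not a proper power. In that case, two occurrences in Q^∞ of a string of length at least |Q| start a multiple of |Q| apart. If Q, Q′ are primitive and Q^∞, Q′^∞ share a substring of length |Q|+|Q′|, then Q′ is a rotation of Q [FW65]. We identify primitive words that are rotations of each other.

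**Proposition 2.1 ([OR07]).** There is a map φ : {0,1}^ℓ → ℓ_1 with

$$\Delta_e(u,v)\le\|\varphi(u)-\varphi(v)\|_1\le2^{O(\sqrt{\log\ell\log\log\ell})}\Delta_e(u,v).$$

*Cutting at rate λ* means cutting each coordinate axis at the points of an independent Poisson process of rate λ. The number of cuts that separate φ(u) from φ(v) is then Poisson with mean λ‖φ(u)−φ(v)‖_1. Strings that no cut separates form a *cell*.

## 3 Narrow Windows

We prove Theorem 1.2 by showing that the pointer fluctuates too little to absorb a shift by k. Fix the rules and let b = 2w. Let z consist of independent blocks Z_0, Z_1, …, each uniform in {0^b, 1^b}. Put X_t = p_t(z) and m_t = E X_t. For almost every choice of rules, m_t → ∞.

**Lemma 3.1.** Var X_t ≤ 16b(m_t + 2b).

*Proof.* Reveal the blocks in order and consider the Doob martingale of X_t. Let τ be the first time at which the window meets Z_j, and let p ∈ (jb−w, jb] be the pointer at that time. Both are determined by the earlier blocks. If τ ≥ t, the j-th increment is zero.

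Otherwise the motion after τ depends only on Z_{j−1}, Z_j, …. Let V(β) be the expected advance between times τ and t given Z_j = β. Condition on Z_j = β, and let β′ be the other value. Let N ≥ 1 be the first index with (Z_{j−1+2N}, Z_{j+2N}) = (Z_{j−1}, β′), so that E N = 4.

Place a second pointer at p + 2Nb at time τ. Its expected advance is V(β′), and the first pointer never overtakes it. Hence V(β) ≤ 8b + V(β′). By symmetry, the increment has absolute value at most 4b. At most X_t/b + 2 blocks have τ < t, and summing the squared increments proves the lemma. □

*Proof of Theorem 1.2.* Let ε > 0 be a small constant, S = b⌊k/(2b)⌋ and R = ⌊εS/b⌋. If R = 0 then k = O(w), and the pair 0^n, 1^k0^{n−k} suffices. Otherwise take x = z[0,n) and y = z[S,S+n), so that Δ_e(x,y) ≤ k.

Let X′_t be the pointer on z[S,∞). It has the same law as X_t. For 0 ≤ i ≤ R, let t_i be the first time with m_t ≥ iS, so that m_{t_i} ≤ iS + w. With probability 1 − O(ε), both X and X′ are at most n − w at time t_R. They then agree with the pointers on x and y up to that time. Writing U_i = z[iS,(i+1)S), we obtain

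$$\mathrm{cost}(x,y)\ge\sum_{i<R}\Delta_e(U_i,U_{i+1})-2\sum_{i\le R}\big(|X_{t_i}-iS|+|X'_{t_i}-iS|\big).$$

By Lemma 3.1, the subtracted term has expectation O(R√(bRS)) = O(√ε·RS).

Each U_i has q = S/b ≥ 1/ε blocks. If Δ_e(U_i,U_{i+1}) ≤ S/20, the two strings have a common subsequence of length at least 0.95S. Keeping every b-th match gives a common subsequence of at least 0.95q blocks. This has probability at most $\binom{q}{\lceil0.95q\rceil}^2 2^{-0.95q}\le2^{-q/3}$.

For small ε, Markov's inequality now gives cost at least RS/80 = Ω(k²/w) with probability 9/10. Averaging over the rules yields one fixed pair. □

## 4 Arbitrary Windows

We now prove Theorem 1.3. Let T be a large power of 16. We construct a distribution on pairs at distance O(T^{3/4}) on which the cost is at least T/4 with probability 9/10. Averaging then gives a fixed pair. Bounded values of k are handled by decreasing c.

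### 4.1 Tracks

The *scales* are the powers of 4 from P_0 = 16√T to T. A *track of scale P* is a word (10^{π−1})^P, with π uniform in [P,2P). For a scale P put R = T/P and D = 100√(TP).

Fix the rules. Consider the string whose only ones form a track of period π starting at position v ≥ w. Let K_π(v) be the eventual lead of the pointer on this string over the pointer on the zero string. Moving the track one place to the right amounts to starting the pointer one place to the left. Since the rules preserve order,

$$K_\pi(v+1)\le K_\pi(v)+1.\tag{2}$$

The string x will have tracks at positions a_1, a_2, …, at least 10(T²+w) apart. The string y will have the same tracks at positions a_i + s_i, with displacements 0 ≤ s_i ≤ 3T/4.

Let λ_i and λ′_i be the leads of the two pointers just before track i. A lead is constant while the window is all zero. Hence λ_{i+1} = λ_i + K_{π_i}(a_i − λ_i), and similarly for y. Put v_i = a_i − λ_i and Δ_i = λ_i − λ′_i, and call g_i = s_i + Δ_i the *gap*. Then

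$$\Delta_{i+1}=\Delta_i+K_{\pi_i}(v_i)-K_{\pi_i}(v_i+g_i).\tag{3}$$

The tracks are grouped into *rounds*. We maintain a displacement s, initially zero. A round of scale P consists of an *opening* followed by R independent tracks of scale P, all displaced by s. The opening uses a fair coin.

- If P = P_0, it either leaves s unchanged or increases it by D.
- If P > P_0, it is one track of scale P/4 and period π, displaced by either s or s + π. The two options differ by two substitutions.

For a large constant C, take C rounds of scale P_0 and C(T/P)^{3/2} rounds of each other scale P. Pad both strings with zeros to length n. Then Δ_e(x,y) = O(T^{3/4}), and the displacements are in the required range.

The *score* of a track of scale P that is not an opening is dist(g_i, π_iℤ) if |g_i| ≤ T, and P otherwise. It is at most P.

**Observation 4.1.** If some gap exceeds T in absolute value, or the total score is at least T, then cost(x,y) ≥ T/4.

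*Proof.* Suppose the cost is less than T/4. The pointers then always differ by less than T/4. So before and after each track there is a time at which both windows lie in the adjacent run of zeros. This gives |Δ_i| < T/4 and |g_i| ≤ T.

Between these two times, the pieces induce an alignment that starts on diagonal −Δ_i. It either edits all P ones of the track, or matches two ones, which requires a diagonal in s_i + π_iℤ. In both cases it costs at least the score. □

### 4.2 The Stationary Case

We first analyze an idealized process. Suppose (K_π) is a random family of bounded functions ℤ → ℤ satisfying (2), and that its law is invariant under translation. Run (3) with v_i = 0 and an independent copy of the family at each track.

**Lemma 4.2.** For every such family, the total score is at least T with probability 0.99.

*Proof.* Let F(v) = v − K_π(v), which is nondecreasing. After the opening of a round, the absolute gap follows the Markov chain d ↦ F(d) − F(0). By translation invariance, its increment ξ has mean zero.

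Put κ(v) = K_π(v) − K_π(v+π). It is at least −π and has mean zero. Let θ_P = E max(0, −κ(0)), where the expectation also runs over π ∈ [P,2P). Thus E|κ| = 2θ_P. Call the scale P *slow* if (R−1)θ_P ≤ P/1000. The largest scale is slow, because there R = 1.

**Claim 4.3.** If P is slow and the absolute gap after the opening is d, the round has expected score at least T·min(d,D)/(800D).

We first finish the proof using the claim. Let P be the smallest slow scale, and condition on the past before a round of that scale.

If P = P_0, the two options of the opening give gaps that differ by D. So E min(d,D) ≥ D/2, and the expected score is Ω(T).

If P > P_0, the two options give gaps that differ by a copy of κ at scale P/4. That scale is not slow, so E min(d,D) ≥ θ_{P/4}/2 = Ω(P²/T). The expected score is Ω(T(P/T)^{3/2}).

In either case, for large C these conditional expectations add up to at least 10T. A round scores at most T, and e^{−u} ≤ 1 − 0.6u on [0,1]. Hence E exp(−total score/T) ≤ e^{−6}, and Markov's inequality proves the lemma. □

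*Proof of Claim 4.3.* We begin by showing that a gap of D survives. For d ≤ D, squeeze F(d) between the values of F at the two adjacent multiples of π. This gives

$$|\xi|\le\pi+\sum_{0\le j\le d/\pi}|\kappa(j\pi)|,\qquad\text{so}\qquad E(|\xi|-\pi)_+\le4D\theta_P/P.$$

For Φ(d) = (1 − d/D)_+² we have

$$\Phi(d+\xi)-\Phi(d)-\Phi'(d)\xi\le\min\Big(\frac{\xi^2}{D^2},\frac{2|\xi|}{D}\Big)\le\frac{4\pi^2}{D^2}+\frac4D(|\xi|-\pi)_+.$$

Thus one track raises EΦ by at most 16P²/D² + 16θ_P/P. The same bound holds for d > D, since F is nondecreasing. So if the chain starts at D, then EΦ < 0.02 before each of the R tracks. At each of them the gap is at least D/2 ≥ P with probability more than 1/2.

Let f_i(d) = E min(d_i,P), where d_i is the gap before track i when the chain starts at d. This function is nondecreasing. It is also subadditive. To see this, pass the three points 0, a, a+b through the same maps; by translation invariance, each of the two gaps follows the chain. Since f_i(D) ≥ P/2, we get f_i(d) ≥ P·min(d,D)/(4D).

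It remains to show that a track met with gap d has expected score at least min(d,P)/200. This is clear if d ≤ P/2 or d > T. Otherwise d ≤ P²/100, and |d − jπ| < P/100 forces d/(3P) ≤ j ≤ 2d/P. Each such j allows at most P/(50j) + 1 values of π. In total this is at most 0.12P + 2d/P < P/2 values, as needed. □

### 4.3 Placing the Tracks

We now choose the positions a_i so that any mechanism looks stationary. Let N be the number of tracks. We fix, in this order, large integers B′, G and J that depend only on T, w and B.

Subdivide [G, G + GN^J) as an N-ary tree of depth J. Choose a uniform depth in {0,…,J−1} and a uniform interval I at that depth. Let I_1,…,I_N be its children, and choose a_i uniformly in I_i. For large G, the required spacing fails with probability at most 0.01. In that case we take x = y = 0^n.

The pointer clears a track in at most 2T² + 2w moves. The delay condition therefore gives E|K_π(v)| ≤ wB(2T²+2w) for every v.

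The *profile* of v is the list of values K_π(v+g), over all periods π and all |g| ≤ T, each clipped to [−B′,B′]. Profiles range over a finite set 𝒫. For large B′, the probability over the rules that clipping changes a given profile is at most 0.01/N.

Fix the rules. Along a random branch of the tree, the vectors of profile frequencies form a martingale in the Euclidean unit ball. Its squared increments sum to at most 1 in expectation. Therefore the total variation distances between the profile distributions of the I_i and that of I have expected sum at most N√(|𝒫|/J). This is at most 0.01 for large J.

Given the rules and I, define a stationary family as follows. For v ∈ I, clip K_π(v) to absolute value at most the smaller of B′ and the distance from v to the nearer end of I. Extend the result periodically and apply a uniform shift. This preserves (2). The profile distribution of the family is within O((B′+T)/G) of that of I.

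Now couple the real process with the stationary one, track by track, until some gap exceeds T in absolute value. As long as no clipping has occurred, |λ_i| ≤ NB′. So, given the past, v_i = a_i − λ_i is within NB′/G of uniform on I_i. The update (3) depends only on the profile of v_i, the period and the gap. For large G, the coupling therefore fails with total probability at most 0.05. Lemma 4.2 and Observation 4.1 complete the proof of Theorem 1.3. □

## 5 The Matching Mechanism

Let L = 10M^{20} and A = 2^{log^{0.6} M}. We write a ≲ b for a ≤ A^{O(1)}b.

---

**Algorithm 1: drawing one rule**

1. Draw i uniformly from {0,…,M^{19}−1}. The *core* of a position p is the interval [p − 10Mi, p + 4L + 10Mi). Its *padded core* extends this by 10M on each side. Let S_p be the substring on the core together with the next 2M bits.
2. Draw a pair of powers of two 1 ≤ σ ≤ s ≤ M uniformly. With probability 1 − σ/s, set K ≡ 0 and go to line 6.
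3. Apply Proposition 2.1 to strings of the length of S_p, and cut at rate (4 ln M)/σ.
4. Represent the multiset of cells of S_p, S_{p−1}, …, S_{p−s+1} as a set of s pairs (cell, copy number). Order all possible pairs at random and give each a random bit. Let G(p) be the bit of the first pair in the set.
5. Let K(p) = Σ_{0≤u<⌈s/16⌉} G(p−u).
6. Draw U uniformly from [L,2L). Advance the pointer from p by U + K(p).

---

The rule reads only the *view* [p−L, p+5L), and it advances by between L and 3L. Since |K(p+1) − K(p)| ≤ 1, it preserves order.

For a position p in a string z with core X, write

$$\delta(e)=\Delta_e(z[X],z[X+e]),\qquad \xi(e)=K(p+e)-K(p).$$

Then δ(0) = 0, |δ(e+1) − δ(e)| ≤ 2 and |ξ(e)| ≤ e. If two pointers stand at p and p+d, their *gap* d becomes d + ξ(d). By (1), the step costs at most δ(d) + |ξ(d)|.

**Lemma 5.1.** For every fixed i the following hold.

1. ξ(d) is symmetric about zero.
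2. For two positions in any two strings, the values of K differ in expectation by at most A times the edit distance between their padded cores.
3. If 1 ≤ σ ≤ s ≤ min(d,M) and δ(e) ≥ σ whenever |e−d| < s, then Pr[s/32 ≤ |ξ(d)| ≤ s] ≥ σ/(As).

*Proof.* Complementing the random bits proves item 1.

Two s-element sets that differ by j replacements have different first elements with probability at most 2j/s. Suppose the padded cores are at distance η. By (1), corresponding strings S are also within distance η. They lie in different cells with probability at most Aη/(2σ). So corresponding bits G differ with probability at most Aη/σ. There are at most s such bits, and they are used with probability σ/s. This proves item 2.

For item 3, round σ and s down to powers of two, and suppose this pair is drawn and used. By (1), S_{p−u} and S_{p+d−u′} are at distance at least σ for all 0 ≤ u, u′ < s. So the sets at p and p+d are disjoint, except with probability M^{−2}. With probability at least 3/4, the first element stays the same throughout each of the two sums in line 5. If the two bits also differ, then |ξ(d)| = ⌈s/16⌉. Since line 2 chooses among O(log²M) pairs, the claim follows. □

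If d ≤ M and δ(d) ≥ 1, item 3 with σ = s = max(1, δ(d)/4) gives

$$\Pr\big[\delta(d)/128\le|\xi(d)|\le\delta(d)\big]\ge1/A.\tag{4}$$

### 5.1 Reduction to One Scale

Follow two pointers on the same string until their gap is 0 or exceeds M/5. The gap is a martingale. Cores, views and δ always refer to the left pointer.

Call a step *active* if the two views differ. Call it *regular* if replacing the core by the padded core changes none of δ(0),…,δ(M). These values are nondecreasing in i and at most 2M. Hence a step is irregular with probability at most 2M²/M^{19}. At a regular step,

$$E|\xi(e)|\le A\,\delta(e)\qquad(0\le e\le M).\tag{5}$$

Define the *decoupled process* as follows. The left pointer advances using an independent copy of K with the same i, while the gap still changes by ξ. The process is killed just before any step that is both active and irregular. Its cores can be drawn in advance. Given the cores, the gap is a Markov chain and a martingale.

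**Lemma 5.2.** The real and the decoupled process can be coupled to agree except with probability M^{−10}.

*Proof.* The gap is an integer martingale in [0,M], so it changes at most M² times in expectation. By (4), the expected number of steps with δ(d) ≥ 1 is at most AM².

Consider an active step t other than the first. The left pointer consumes a position at which the views differ in one of the steps t−1,…,t+4. Either the gap changes in one of these steps, or one of them has δ(d) ≥ 1. So there are at most M³ active steps in expectation.

Inactive steps have the same law in both processes. At an active step, U absorbs the difference between the two copies of K, except with probability M/L. Adding the probability of irregularity and summing over active steps proves the lemma. □

The main technical lemma is proved in Sections 5.2 and 5.3.

**Lemma 5.3.** Fix the cores and let 1 ≤ H ≤ M/5. Start the decoupled chain at any step, with any gap in [H/2,4H]. Run it until the gap leaves this interval or the chain is killed. The expected sum of δ_t(d_t) over its steps is at most 2^{O(log^{0.8}M)}H^{4/3}.

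*Proof of Theorem 1.4.* We show that E min(cost,T) ≤ 2^{O(log^{0.8}M)}T^{1/4} for strings one edit apart. The triangle inequality and Markov's inequality then give the theorem.

The pointers agree until the view reaches the edit. After O(1) further steps, both views lie in the common suffix. During these steps, pointers that differ by a have padded cores within distance 2a + 2. By Lemma 5.1(2), the expected cost of these steps is ≲ 1, and the resulting gap d_0 in the common suffix satisfies E d_0 ≲ 1.

Pass to the decoupled process, and stop if the gap exceeds T^{3/4}. This has probability at most d_0/T^{3/4}, so it contributes at most d_0T^{1/4} to E min(cost,T).

Divide the time before stopping into phases. A phase that starts with gap in [H,2H), where H is a power of two, ends when the gap leaves [H/2,4H]. The nonnegative supermartingale 1 − e^{−d/H} starts at no more than d_0/H. By strict concavity, its expected drop during such a phase is at least a constant times the probability that the phase is completed. At most one phase is not completed, and the gap reaches H with probability at most d_0/H. So the expected number of phases with parameter H is O(d_0/H).

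By (5) and Lemma 5.3, these phases cost 2^{O(log^{0.8}M)}d_0H^{1/3} in expectation. Summing over H ≤ T^{3/4} finishes the proof. □

### 5.2 Cheap Shifts

For bounded H, Lemma 5.3 follows from (4), because the gap changes O(H²) times in expectation. So assume H is large. Put P = H^{2/3} and J = [H/4,5H], and for each step let

$$\mu=\min_{e\in J}\delta(e).$$

Consider a regular step with μ ≤ P. Fix an alignment 𝒜 of cost μ between the padded core and its shift by a minimizing e. The core contains a stretch Y of length M^{10} on which 𝒜 makes no edit. On Y it follows one diagonal e′ ≤ 6H, so Y has period e′. The first e′ bits of Y are a power of a primitive word Q. We call Q the *background* of the step, and write π = |Q|.

**Lemma 5.4.** At a step with a background:

1. If e ∈ J and δ(e) ≤ P, then dist(e,πℤ) ≤ δ(e).
2. For every 0 ≤ θ ≤ P, either all multiples e ∈ J of π have δ(e) ≤ 16θ, or the set E = {e ∈ J : δ(e) ≤ θ} is covered by O(μ) intervals of length P.

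*Proof.* An optimal alignment for e maps some π consecutive bits of Y into Y without an edit. Its diagonal there is a multiple of π, which proves item 1.

For item 2, let X⁺ be the core together with the next 5H positions. Let 𝒜_1 be a cheapest alignment of z[X⁺] to a substring of Q^∞, and let N be its cost. Then z[X⁺] is within distance 2N of a substring of Q^∞ of the same length. By (1), δ(e) ≤ 4N for all multiples e ∈ J of π. So we may assume N > 4θ.

*An alignment with evenly spread edits.* Follow the left end of Y forwards and backwards under 𝒜. Its orbit cuts the padded core, apart from at most 6H positions at each end, into segments of length at least H/5. Consecutive segments are aligned by disjoint parts of 𝒜, and one segment is a power of Q. So every segment is within distance μ of that power. Concatenating gives an alignment 𝒜_3 to Q^∞ with O(μ) edits in every stretch of length H. In particular, N > 0 implies μ ≥ 1.

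If H/π ≤ Cμ for a large constant C, item 1 finishes the proof. Otherwise call an interval *dense* if it contains j ≥ 1 edits of 𝒜_3 and has length at most 9πj. Dense intervals then have length at most H. Let Z be their union. Passing to a subcover of multiplicity two shows that, in any stretch of length O(H), Z consists of O(μ) intervals of total length O(μπ).

*Cheap shifts move most edits close to Z.* Let e ∈ E, with optimal alignment 𝒜_2 on the padded core. Cut X⁺ into blocks with lengths in [π,2π). Call a block *quiet* if 𝒜_1 and 𝒜_2 make no edit on it, and 𝒜_3 makes none on its image under 𝒜_2. Both 𝒜_1 and the composition of 𝒜_2 with 𝒜_3 place a quiet block at the same position of Q^∞ modulo π.

Consider a maximal run of blocks that are not quiet, and let n_1, n_2, n_3 be the three costs on it. We may replace 𝒜_1 by the composition on this run, so optimality gives n_1 ≤ n_2 + n_3. The runs with n_2 ≥ n_3 therefore hold at most 2θ < N/2 edits of 𝒜_1. Any other run has at most n_1 + n_2 + n_3 ≤ 4n_3 blocks. Its image has length at most 9πn_3 and is dense. Thus at least half the edits of 𝒜_1 lie at positions a for which a + e is within θ of Z.

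*Counting.* Let b = max(π,P). For every integer f within b of E, at least half of the edit positions a have a + f within 2b of Z. For a fixed a, only O(μb) such integers f exist. By double counting, the b-neighbourhood of E has size O(μb). Hence O(μ) intervals of length b cover E. If b = P we are done. If b = π, item 1 confines E, within each of these intervals, to O(1) intervals of length P. □

**Lemma 5.5.** If steps t′ < t have different backgrounds, of lengths π′ and π, then m := Σ_{t′≤u≤t} μ_u = Ω(H/(π+π′)).

*Proof.* Consecutive cores overlap in at least L positions. If m = 0, all these cores are periodic, and the overlaps force the backgrounds to agree. So m ≥ 1, and we may assume m ≤ H/100.

Of the two stretches Y, take the one that starts further left, and consider its first ⌊H/8⌋ positions. Repeatedly map this interval forwards by an optimal alignment of a core that contains it, until it lies in the other stretch. Each move has length between H/5 and 6H. The successive intervals are disjoint, so at most m edits are used in total.

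The two periodic strings therefore share a substring of length Ω(H/m). Since the backgrounds differ, this length is less than π + π′. □

### 5.3 Proof of Lemma 5.3

In this section the *price* of step t is δ_t(d_t). The stopped gap stays in [0,8H], so

$$E\sum_t\xi_t^2\le64H^2.\tag{6}$$

Lemma 5.1(3) with s = H/4 gives Eξ_t² ≳ Hμ_t at every step that is made. Also μ_t = O(H). So we can choose an initial interval of steps, determined by the cores, on which

$$\sum_t\mu_t\lesssim H,\tag{7}$$

and which the chain outlasts with probability at most 1/2. By the Markov property, it suffices to bound the expected total price in this interval and lose a factor of 2.

Let ρ = 2^{log^{0.8}M}. The *class* of a background is ⌊log_ρ π⌋, so there are O(log^{0.2}M) classes. A step with a background of class j is *fresh* unless the most recent earlier step with a background of class at most j has the same background.

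Put ν_t = μ_t + H/π_t at fresh steps, and ν_t = μ_t otherwise. Apply Lemma 5.5 to each fresh step and that earlier step, when it exists. Within one class, the resulting time intervals overlap only at endpoints. With (7), this gives

$$\sum_t\nu_t\lesssim\rho H.\tag{8}$$

Call a step *aligning* if it has a background, is not fresh, has price c ∈ [1,P], and the multiple e_0 of π nearest to the gap satisfies δ(e_0) ≤ c/A³. All other steps are *ordinary*.

**Claim 5.6.** The ordinary steps have expected total price ≲ √ρ·H^{4/3}.

*Proof.* Consider an ordinary step with price c ∈ [γ,2γ), where γ ≥ 1 is a power of two. It is regular, since otherwise the chain would have been killed. Put θ = γ/(16A³).

If c > P, then (4) gives Eξ² ≳ Pc. If c ≤ P and δ(e) > θ for all e within P of the gap, then Lemma 5.1(3) with s = P gives the same bound. By (6), these two kinds of steps have expected total price ≲ H²/P = H^{4/3}.

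The remaining gaps form a set B_{t,γ} that is determined by the cores. It is covered by O(ν_t) intervals of length P. At a fresh step this follows from Lemma 5.4(1). At any other step δ(e_0) > 16θ, so it follows from Lemma 5.4(2).

Fix γ, and let β_t be the probability that step t is made with a gap in B_{t,γ}. Run two independent copies d, d′ of the stopped chain on the same cores. Then |d − d′| is a submartingale with expectation at most 8H.

Cover B_{t,γ} by O(ν_tP/γ) disjoint intervals of diameter at most γ/256. By Cauchy–Schwarz, with probability Ω(β_t²γ/(ν_tP)) both copies make step t from points of B_{t,γ} in the same interval. For symmetric ξ we have E|a + ξ| = E max(|a|,|ξ|). So on this event, (4) shows that |d − d′| grows by Ω(γ/A) in expectation. Hence

$$\sum_{t:\nu_t>0}\frac{\beta_t^2\gamma^2}{\nu_tP}\lesssim H.$$

Cauchy–Schwarz and (8) give Σ_t β_tγ ≲ H√(ρP) = √ρ·H^{4/3}. Summing over the O(log M) values of γ proves the claim. □

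**Claim 5.7.** Let W be the expected total price of the ordinary steps, and W_j that of the aligning steps of class j. Then W_j ≲ W + Σ_{j′>j} W_{j′}.

*Proof.* An *episode* starts at a fresh step of class j, with background Q of length π. It ends just before the next step whose background has class at most j and differs from Q. Episodes of class j are disjoint, and each aligning step of class j lies in an episode with its own background. All other steps of an episode are ordinary, or aligning of a higher class.

During an episode we follow the potential ψ(r), where r = dist(d,πℤ) and

$$\psi(r)=\int_0^r\max\Big(0,\ln\frac{4P}{1+u}\Big)\,du.$$

This function is concave, nondecreasing and O(log M)-Lipschitz. By Lemma 5.4(1), its initial value is at most O(log M) times the price of the first step, which is ordinary. By (5), any step raises it in expectation by ≲ the price of that step.

Now consider an aligning step of class j and price c, so that r ≤ c. Suppose d = e_0 + r; the other side is symmetric. The new distance to πℤ is at most |r + ξ(d)|. Since the rule preserves order, r + ξ(d) ≥ ξ(e_0). Extend ψ linearly to negative arguments, keeping it concave. The new potential is then at most

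$$\psi(r+\xi(d))+O(\log M)\,|\xi(e_0)|.$$

We have ψ″ ≤ −1/(1+2c) on [0,2c]. By symmetry and (4), the first term has expectation at most ψ(r) − Ω(c/A). By (5), the second has expectation O(c log M/A²). So the potential drops by Ω(c/A) in expectation. It is never negative, and summing over episodes proves the claim. □

Apply Claim 5.7 from the highest class downwards. The total expected price is at most A^{O(log^{0.2}M)}W. By Claim 5.6 this is 2^{O(log^{0.8}M)}H^{4/3}, which proves Lemma 5.3. □

## 6 From Pieces to Hamming Distance

*Proof of Corollary 1.5.* We may assume k is large. Run the mechanism of Section 5 with M = k² for ⌈n/L⌉ steps, which consumes the whole input.

For each piece, print its length in unary using 3L bits. Then pad the piece with zeros to a string u of length 3L and print CL further bits, where C is a large constant. Each bit uses an independent cutting at rate 1/L. It is the parity of the number of cuts that separate φ(u) from φ(0^{3L}). The output has length O(n + L).

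For padded pieces u and v, such a bit differs with probability (1 − e^{−2‖φ(u)−φ(v)‖_1/L})/2. This lies between Ω(Δ_e(u,v)/L) and k^{o(1)}Δ_e(u,v)/L.

Condition on the pieces. The expected Hamming distance of the outputs is at most k^{o(1)}·cost(x,y). So the upper bound follows from Theorem 1.4 and Markov's inequality, with probability at least 0.8.

By Chebyshev's inequality, with probability 0.99 the number of differing parity bits is at least the sum of the distances between the padded pieces. The unary parts contribute the differences of the piece lengths. Together these are at least the cost of the steps made, and hence at least Δ_e(x,y)/2. □
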